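\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Fisher-Bounded Sensitivity of Discriminative Random Walks:\\ A Short Proof and Corrections to the Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminative Random Walks (DRWs) classify the nodes of a graph by class-wise betweenness scores.
Kimura (2026) bounded the first-order change of these scores under unit Fisher perturbations and determined when the bound is attained.
We obtain the bound and its equality case together from one application of Pythagoras' identity, without the optimisation over sign patterns used in the original proof.
The argument works for any metric and any number of classes.
The same paper also asserts that the Fisher matrix of every seed has rank one, that the quotient by the null directions is flat, and that betweenness is a function on this quotient.
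A graph on four vertices refutes all three assertions.
We give the correct null space, a local quotient, and a Fisher metric for which the betweenness gradients always exist.
\end{abstract}

\section{Introduction}
When only a few nodes of a network are labelled, random walks offer a natural way to classify the others~\citep{zhu2003}.
The Discriminative Random Walk (DRW) of \citet{callut2008} does so by counting the visits that class-specific walks pay to each node.
If the edge weights depend on parameters, one would like to know how far these counts can move when the parameters are perturbed.

\citet{kimura2026} studied this question with the tools of information geometry~\citep{amari2000}.
The one formally stated result of that paper, its Proposition~1, says that the total first-order change of the class scores in a unit direction is at most a sensitivity score $\zeta(q)$.
It also says that the bound is attained exactly when the class gradients $G_y$ are collinear.
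This is the theorem we reprove.
The original proof, the only one we know of, has three stages.
It obtains the bound from Cauchy--Schwarz, rewrites the maximal change as a maximum of $\|\sum_y\sigma_yG_y\|$ over all sign patterns $\sigma$, and then analyses equality in the triangle inequality.
The formula in the second stage is known from $L_1$ principal component analysis~\citep[Proposition~1]{markopoulos2013}.

The last two stages can be dropped.
For a unit vector $\bm v$, the number $\|G_y\|^2-\langle G_y,\bm v\rangle^2$ is the squared distance from $G_y$ to the line through $\bm v$.
The bound holds because these numbers are non-negative, and it is attained precisely when they all vanish.
This is the textbook proof of Cauchy--Schwarz with its equality case (see, e.g., \citealp{steele2004}), and our point is that nothing else is needed.

The abstract of \citet{kimura2026} also announces a structural result, namely rank-one Fisher matrices and a globally flat quotient.
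That result is false, so we cannot reprove it.
We refute it and prove a corrected version.
The paper contributes the following.
\begin{itemize}
\item A short proof of the sensitivity theorem. Proposition~\ref{prp:main} follows from one identity, uses no result of \citet{kimura2026}, and also identifies every direction that attains the bound.
\item Counterexamples. The Fisher matrix of one seed can have arbitrarily large rank, the quotient can be curved, and betweenness can vary along null directions (Proposition~\ref{prp:counter}).
\item Corrected geometry. We determine the null space, construct the quotient locally, and give a metric on which the sensitivity score is always defined.
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} recalls the model and Section~\ref{sec:law} its Fisher information.
Section~\ref{sec:geometry} treats the quotient and states the sensitivity theorem.
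Section~\ref{sec:example} contains the counterexamples.
For the short proof alone, it is enough to read Section~\ref{sec:sensitivity} and Appendix~\ref{apd:main}.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We keep the model of \citet{kimura2026}.
Let $(\mathcal V,\mathcal E)$ be a finite, simple, connected, undirected graph.
Its edges carry the weights
\begin{align*}
A_{ij}(\bm\theta)=A^{(0)}_{ij}\exp\bigl[\bm\theta^\top\phi_{ij}\bigr],\qquad \bm\theta\in\bm\Theta,
\end{align*}
where $\bm\Theta\subset\mathbb R^p$ is open, $A^{(0)}_{ij}=A^{(0)}_{ji}>0$ and $\phi_{ij}=\phi_{ji}\in\mathbb R^p$.
Non-edges have weight zero.
With $d_i\coloneqq\sum_jA_{ij}$, the walk has kernel $P_{\bm\theta}(i,j)=A_{ij}/d_i$ and stationary law $\pi_i=d_i/\sum_kd_k$.
Each class $y$ in a finite set $\mathcal Y$ has a non-empty set $\mathcal L_y$ of labelled nodes, and the set $\mathcal U$ of unlabelled nodes is non-empty.
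We write $\partial_{\bm v}$ for the derivative with respect to $\bm\theta$ in the direction $\bm v\in\mathbb R^p$.

\subsection{Discriminative Random Walk}
For class $y$, the walk is stopped on reaching $\mathcal L_y$.
The transient set is $\mathcal S_y\coloneqq\mathcal V\setminus\mathcal L_y$.

\begin{definition}[DRW Betweenness, in the form of \citealp{kimura2026}]
\label{def:betweenness}
Let $L\ge1$, and let $D^y_{\le L}$ consist of the paths $\gamma=(v_0,\dots,v_\ell)$ in the graph with $1\le\ell\le L$, $v_0,\dots,v_{\ell-1}\in\mathcal S_y$ and $v_\ell\in\mathcal L_y$.
Let $\nu_y$ be the probability law on $D^y_{\le L}$ proportional to $\pi_{v_0}\prod_{t<\ell}P_{\bm\theta}(v_t,v_{t+1})$.
The betweenness of $q\in\mathcal U$ is
\begin{align}
B_L(q,y;\bm\theta)\coloneqq\sum_{\gamma\in D^y_{\le L}}\nu_y(\gamma)\,\#\{t: v_t=q\}. \label{eq:betweenness}
\end{align}
\end{definition}

\citet{kimura2026} also uses for betweenness the expression
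\begin{align}
\sum_{\ell=1}^L\sum_{i,j\in\mathcal L_y}\sum_{t=1}^{\ell-1}P^t_{\bm\theta}(i,q)P^{\ell-t}_{\bm\theta}(q,j), \label{eq:alternative}
\end{align}
which in general differs from \eqref{eq:betweenness}.
Both are smooth in $\bm\theta$, and Proposition~\ref{prp:main} applies to either.

\section{Hitting-Time Law and Fisher Information}
\label{sec:law}
This section records the Fisher information of the absorption time and separates it from the rank-one expression of \citet{kimura2026}.

\subsection{Hitting-time distribution}
Fix $y$ and put $m\coloneqq|\mathcal S_y|$.
Let $\bm M$ be the $\mathcal S_y\times\mathcal S_y$ block of $\bm P_{\bm\theta}$, and set
\begin{align*}
\bm R\coloneqq(\bm I-\bm M)\bm 1,\qquad \bm Z\coloneqq(\bm I-\bm M)^{-1},\qquad \bm s_t\coloneqq\bm M^t\bm 1.
\end{align*}
The $q$-th entry of $\bm s_t$ is the probability that the walk from the seed $q\in\mathcal S_y$ avoids $\mathcal L_y$ for $t$ steps.
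The hitting time of $\mathcal L_y$ therefore has mass function
\begin{align}
p_{\bm\theta}(t\mid q)=\bm e_q^\top(\bm s_{t-1}-\bm s_t),\qquad t\ge1, \label{eq:pmf}
\end{align}
whose support does not depend on $\bm\theta$.
This is a discrete phase-type law~\citep{neuts1981}.
The Fisher information of such laws was studied by \citet{bladt2011}.

\subsection{Fisher Information Matrix}
The Fisher matrix of the seed $q$ is the quadratic form
\begin{align}
\bm F_{\bm\theta}(q)[\bm v,\bm v]\coloneqq\sum_{t:\,p_{\bm\theta}(t\mid q)>0}\frac{\bigl(\partial_{\bm v}p_{\bm\theta}(t\mid q)\bigr)^2}{p_{\bm\theta}(t\mid q)}. \label{eq:fisher}
\end{align}
It is finite and smooth in $\bm\theta$ (Appendix~\ref{apd:series}).
A sum of squares vanishes only when every term does, so
\begin{align}
\operatorname{rank}\bm F_{\bm\theta}(q)=\dim\operatorname{span}\{\nabla_{\bm\theta}p_{\bm\theta}(t\mid q): t\ge1\}. \label{eq:rank}
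\end{align}

\citet{kimura2026} starts from the same definition but equates the sum with the single outer product $\bm z(q)\bm z(q)^\top/R_q$, where
\begin{align}
\bm z(q)^\top\bm v\coloneqq\bm e_q^\top\bigl(\bm Z(\partial_{\bm v}\bm M)\bm Z\bm R+\partial_{\bm v}\bm R\bigr)=-\bm e_q^\top(\bm Z-\bm I)\,\partial_{\bm v}\bm R. \label{eq:z}
\end{align}
The second equality uses $\bm Z\bm R=\bm 1$ and $(\partial_{\bm v}\bm M)\bm 1=-\partial_{\bm v}\bm R$.
The two matrices are different in general.
Summing over seeds thus gives two candidates for the metric,
\begin{align*}
g^{\mathrm{hit}}\coloneqq\sum_{q\in\mathcal S_y}\bm F_{\bm\theta}(q),\qquad
g^{z}\coloneqq\sum_{q\in\mathcal S_y}\frac{\bm z(q)\bm z(q)^\top}{R_q},
\end{align*}
the second being defined when every $R_q$ is positive.
Both propositions below cover both candidates.

\section{Differential-Geometric Structure and Sensitivity}
\label{sec:geometry}
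We first describe the null directions and the quotient of $g^{\mathrm{hit}}$, and then turn to the sensitivity theorem.
The first part combines two standard devices: truncation by the Cayley--Hamilton theorem, and the constant-rank approach to identifiability~\citep{rothenberg1971}.

Let $\mathcal K_{\bm\theta}\coloneqq\operatorname{span}\{\bm s_0,\dots,\bm s_{m-1}\}$, which contains every $\bm s_t$ by Cayley--Hamilton.
Let $\Psi(\bm\theta)\coloneqq(\bm s_1,\dots,\bm s_m)$.
With primes denoting values at a second parameter $\bm\theta'$, we have
\begin{align*}
\partial_{\bm v}\bm s_{t+1}&=(\partial_{\bm v}\bm M)\bm s_t+\bm M\,\partial_{\bm v}\bm s_t,\\
\bm s'_{t+1}-\bm s_{t+1}&=(\bm M'-\bm M)\bm s_t+\bm M'(\bm s'_t-\bm s_t).
\end{align*}
If $\partial_{\bm v}\bm s_t=0$ for $t\le m$, the first identity shows that $\partial_{\bm v}\bm M$ vanishes on $\mathcal K_{\bm\theta}$.
If $\partial_{\bm v}\bm M$ vanishes on $\mathcal K_{\bm\theta}$, induction from $\bm s_0=\bm 1$ gives $\partial_{\bm v}\bm s_t=0$ for all $t$.
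By \eqref{eq:pmf} and \eqref{eq:fisher}, it follows that
\begin{align}
\ker g^{\mathrm{hit}}=\ker d\Psi_{\bm\theta}=\bigl\{\bm v\in\mathbb R^p:(\partial_{\bm v}\bm M)\mathcal K_{\bm\theta}=\{0\}\bigr\}. \label{eq:null}
\end{align}
The same argument with the second identity shows that $\Psi(\bm\theta')=\Psi(\bm\theta)$ if and only if $\bm\theta'$ and $\bm\theta$ give the same hitting-time law from every seed.

\subsection{Coordinate Chart}
Suppose that $g^{\mathrm{hit}}$ has constant rank $r$ near a given parameter.
By \eqref{eq:null}, so does $\Psi$.
The constant rank theorem~\citep[Theorem~4.12]{lee2013} says that a smooth map of constant rank $r$ takes the form $(\bm u,\bm w)\mapsto(\bm u,0)$, with $\bm u\in\mathbb R^r$, in suitable local coordinates on its domain and target.
In such a chart, two parameters give the same hitting-time laws exactly when they have the same $\bm u$.
Hence \eqref{eq:fisher} gives
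\begin{align*}
g^{\mathrm{hit}}=\sum_{i,j=1}^r\tilde g_{ij}(\bm u)\,du^i\,du^j,
\end{align*}
and the smooth matrix $(\tilde g_{ij})$ is positive definite because it is positive semidefinite of rank $r$.
So the quotient exists locally as a Riemannian manifold of dimension $r$.

\subsection{Sensitivity Scores of Unlabelled Nodes}
\label{sec:sensitivity}
The sensitivity theorem concerns a single tangent space and needs none of the above.
Fix $\bm\theta$, $L$ and $q\in\mathcal U$.
Let $g$ be any non-zero positive semidefinite form on $\mathbb R^p$, and let $\tilde g$ be the inner product it induces on $T\coloneqq\mathbb R^p/\ker g$.
The class gradient $G_y\in T$ is defined by
\begin{align*}
\tilde g(G_y,\bm v)=\partial_{\bm v}B_L(q,y;\bm\theta)\qquad\text{for all }\bm v.
\end{align*}
These gradients exist exactly when
\begin{align}
\partial_{\bm v}B_L(q,y;\bm\theta)=0\qquad\text{for all }\bm v\in\ker g\text{ and }y\in\mathcal Y. \label{eq:compatible}
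\end{align}
The statement in \citet{kimura2026} takes betweenness to be a function on a quotient manifold, and so presupposes \eqref{eq:compatible}.
In that setting $T$ is the tangent space of the quotient and $G_y$ is the Riemannian gradient.

\begin{proposition}
\label{prp:main}
Let $G_y\in T$, $y\in\mathcal Y$, be the class gradients, and put
\begin{align*}
\Delta(\bm v)\coloneqq\sum_{y\in\mathcal Y}|\tilde g(G_y,\bm v)|,\qquad
\zeta(q)\coloneqq\sum_{y\in\mathcal Y}\|G_y\|_{\tilde g}.
\end{align*}
\begin{itemize}
\item[i)] Every unit vector $\bm v\in T$ satisfies $\Delta(\bm v)\le\zeta(q)$, with equality if and only if the line $\mathbb R\bm v$ contains every $G_y$.
\item[ii)] The maximum $\Delta_{\max}(q)\coloneqq\max_{\|\bm v\|_{\tilde g}=1}\Delta(\bm v)$ is at most $\zeta(q)$, with equality if and only if the $G_y$ span a subspace of dimension at most one.
\end{itemize}
\end{proposition}

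The proof is in Appendix~\ref{apd:main}.
The proposition contains Proposition~1 of \citet{kimura2026} once two slips in the printed statement are corrected.
Part~i) is printed there with ``$\ge$'', although its proof and part~ii) both give ``$\le$''.
Part~ii) is printed with ``one-dimensional'', which omits the case where all gradients vanish and $\Delta_{\max}(q)=\zeta(q)=0$.

\paragraph{Choice of Metric.}
Condition \eqref{eq:compatible} is automatic when $g$ is positive definite.
If it fails, no finite bound is possible: adding multiples of an offending null vector to $\bm v$ preserves $g[\bm v,\bm v]$ and makes some $|\partial_{\bm v}B_L(q,y;\bm\theta)|$ arbitrarily large.
Section~\ref{sec:example} shows that this can happen for $g^{\mathrm{hit}}$ and for $g^z$.
A remedy is to use the Fisher information of the paths,
\begin{align*}
g^{\mathrm{path}}[\bm v,\bm v]\coloneqq\sum_{y\in\mathcal Y}\sum_{\gamma\in D^y_{\le L}}\frac{(\partial_{\bm v}\nu_y(\gamma))^2}{\nu_y(\gamma)}.
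\end{align*}
A null vector of this form satisfies $\partial_{\bm v}\nu_y(\gamma)=0$ for all $y$ and $\gamma$.
So, for the betweenness of Definition~\ref{def:betweenness}, condition \eqref{eq:compatible} holds on every graph, at every parameter, and for all classes at once.

\section{Illustrative Example: Rank and Curvature on Small Graphs}
\label{sec:example}
We now show that the geometry of Section~\ref{sec:geometry} cannot be strengthened to the one announced by \citet{kimura2026}.
In both examples $\bm\Theta=\mathbb R^p$, the map $\bm\theta\mapsto\bm P_{\bm\theta}$ is injective, and the Fisher rank is constant.

\begin{proposition}
\label{prp:counter}
\leavevmode
\begin{itemize}
\item[i)] For every $p\ge1$, there is a model on a line graph with a seed whose Fisher matrix has rank $p$ at every $\bm\theta$.
\item[ii)] There is a model on four vertices in which two seeds have Fisher rank two, the quotient metrics of $g^{\mathrm{hit}}$ and $g^z$ are both non-flat, and \eqref{eq:compatible} fails for both.
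\end{itemize}
\end{proposition}

\paragraph{Line graph.}
Take the vertices $0,1,\dots,p+1$ with $\mathcal L_y=\{0\}$, $A_{01}=1$ and $A_{i,i+1}=\exp(\theta_1+\dots+\theta_i)$ for $1\le i\le p$.
The walk steps from $i$ to $i+1$ with probability $a_i=e^{\theta_i}/(1+e^{\theta_i})$.
Let $1\le k\le p$.
A walk from $1$ that is absorbed at time $2k-1$ makes $k-1$ upward steps, so it never passes beyond $k$.
Exactly one such walk visits $k$, and its probability is $a_1\cdots a_{k-1}(1-a_k)\cdots(1-a_1)$.
Thus $p_{\bm\theta}(2k-1\mid1)$ depends only on $\theta_1,\dots,\theta_k$ and has non-zero derivative in $\theta_k$.
These $p$ gradients form a non-singular triangular matrix, and \eqref{eq:rank} proves~i).

\paragraph{Triangle with a leaf.}
Take the vertices $0,1,2,3$ with $\mathcal L_y=\{0\}$, $3\in\mathcal U$, and the four edges
\begin{align*}
A_{12}=1,\qquad A_{0i}=e^{\theta_i}\quad(i=1,2,3).
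\end{align*}
Put $a\coloneqq P_{\bm\theta}(1,2)=(1+e^{\theta_1})^{-1}$ and $b\coloneqq P_{\bm\theta}(2,1)=(1+e^{\theta_2})^{-1}$.
Then $(a,b,\theta_3)$ are global coordinates.
The walk from $3$ is absorbed in one step, so $\bm F(3)=0$.
From $1$, we have $p(1\mid1)=1-a$ and $p(t+1\mid1)=a\,p(t\mid2)$, and symmetrically from $2$.
Substitute these in \eqref{eq:fisher}.
The cross terms vanish because $\sum_tdp(t\mid q)=0$, which leaves
\begin{align*}
\bm F(1)=\frac{da^2}{a(1-a)}+a\bm F(2),\qquad \bm F(2)=\frac{db^2}{b(1-b)}+b\bm F(1).
\end{align*}
Write $a=(1+\sin x_1)/2$ and $b=(1+\sin x_2)/2$ with $|x_i|<\pi/2$.
The two fractions become $dx_1^2$ and $dx_2^2$, and solving gives
\begin{align}
\bm F(1)=\frac{dx_1^2+a\,dx_2^2}{1-ab},\qquad \bm F(2)=\frac{b\,dx_1^2+dx_2^2}{1-ab}. \label{eq:example_fisher}
\end{align}
Both forms have rank two.
For $g^z$, we have $\bm R=(1-a,1-b,1)^\top$, and \eqref{eq:z} gives the one-forms
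\begin{align}
\bm z(1)=\frac{a\,(b\,da+db)}{1-ab},\qquad \bm z(2)=\frac{b\,(da+a\,db)}{1-ab},\qquad \bm z(3)=0. \label{eq:example_z}
\end{align}
The first two are independent because $ab\ne1$.
Hence $g^{\mathrm{hit}}$ and $g^z$ both have the $\theta_3$-axis as null space, and the quotient is the square $0<a,b<1$.
At $a=b=1/2$, their Gaussian curvatures are $-1/18$ and $-218/9$ respectively (Appendix~\ref{apd:curvature}).
Neither metric is flat.

Finally, the only path in $D^y_{\le L}$ that visits $3$ is $(3,0)$.
Therefore
\begin{align*}
B_L(3,y;\bm\theta)=\frac{e^{\theta_3}}{e^{\theta_3}+\kappa},\qquad
\kappa\coloneqq\sum_{i=1}^2d_i\sum_{t=1}^Lp_{\bm\theta}(t\mid i)>0.
\end{align*}
Since $\kappa$ does not involve $\theta_3$, the derivative along the null direction is positive and \eqref{eq:compatible} fails.
It also fails for \eqref{eq:alternative}, which for $q=3$ and $L=2$ equals $e^{\theta_3}/(e^{\theta_1}+e^{\theta_2}+e^{\theta_3})$.
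This proves~ii).

\section{Conclusion and Discussion}
The Fisher-bounded sensitivity theorem follows by projecting each class gradient onto the direction of perturbation.
It needs no sign patterns, no rank condition and no flatness, so it survives the failure of the rank-one and flatness assertions.
What holds in their place is the description \eqref{eq:null} of the null space, together with a local Riemannian quotient that may be curved.

\paragraph{Limitations and scope.}
The original proof of the sensitivity theorem was already elementary, and our simplification consists of removing two of its three stages.
The theorem is a first-order statement and requires the gradients to exist.
The form $g^{\mathrm{path}}$ guarantees this, but the value of $\zeta(q)$ depends on the metric chosen.
Our quotient is local and assumes constant rank; we make no claim about its global structure.

\appendix
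\section{Technical Details}

\subsection{Proof for Proposition~\ref{prp:main}}
\label{apd:main}
For a unit vector $\bm v$, expanding the right-hand side shows that
\begin{align*}
\|G_y\|_{\tilde g}^2-\tilde g(G_y,\bm v)^2=\bigl\|G_y-\tilde g(G_y,\bm v)\,\bm v\bigr\|_{\tilde g}^2.
\end{align*}
So $|\tilde g(G_y,\bm v)|\le\|G_y\|_{\tilde g}$, with equality exactly when $G_y\in\mathbb R\bm v$.
Adding over $y$ gives~i).
The maximum in~ii) exists because the unit sphere is compact, and by~i) it equals $\zeta(q)$ exactly when some line through the origin contains every $G_y$. \qed

\medskip
The signed-sum formula of the original proof is not used above.
For completeness, it follows by exchanging two maxima, as in \citet{markopoulos2013}:
\begin{align*}
\Delta_{\max}(q)=\max_{\|\bm v\|_{\tilde g}=1}\ \max_{\sigma\in\{\pm1\}^{\mathcal Y}}\tilde g\Bigl(\sum_y\sigma_yG_y,\bm v\Bigr)=\max_{\sigma\in\{\pm1\}^{\mathcal Y}}\Bigl\|\sum_y\sigma_yG_y\Bigr\|_{\tilde g}.
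\end{align*}

\subsection{Convergence of the Fisher Series}
\label{apd:series}
Restrict $\bm\theta$ to a compact set.
By connectedness, the walk from any seed is absorbed within $m$ steps with probability at least some $\varepsilon\in(0,1)$.
Hence $\bm Z=\sum_{t\ge0}\bm M^t$ exists and $p_{\bm\theta}(t\mid q)\le(1-\varepsilon)^{\lfloor(t-1)/m\rfloor}$.

For each edge, $\ln P_{\bm\theta}(i,j)$ has bounded derivatives of each order.
A $k$-th derivative of the probability of a path of length $t$ is therefore at most $C_kt^k$ times that probability in absolute value.
Summing over paths gives the same bound for $p_{\bm\theta}(t\mid q)$.
It follows that each $k$-th derivative of the $t$-th term of \eqref{eq:fisher} is $O(t^{k+2}p_{\bm\theta}(t\mid q))$.
Thus \eqref{eq:fisher} and $\sum_tp_{\bm\theta}(t\mid q)=1$ converge locally uniformly together with all their termwise derivatives.

\subsection{Curvature of the Four-Vertex Example}
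\label{apd:curvature}
We use the structure equations of a surface~\citep{docarmo1994}.
Let the metric be $\omega_1^2+\omega_2^2$, put $\Omega\coloneqq\omega_1\wedge\omega_2$, and define $\alpha_i$ by $d\omega_i=\alpha_i\Omega$.
Then the Gaussian curvature $K$ satisfies
\begin{align}
d(\alpha_1\omega_1+\alpha_2\omega_2)=-K\Omega. \label{eq:structure}
\end{align}
For a diagonal metric $E_1dx_1^2+E_2dx_2^2$, with $W\coloneqq\sqrt{E_1E_2}$, this reads
\begin{align*}
K=-\frac1{2W}\left[\partial_{x_2}\!\left(\frac{\partial_{x_2}E_1}{W}\right)+\partial_{x_1}\!\left(\frac{\partial_{x_1}E_2}{W}\right)\right].
\end{align*}

\paragraph{The metric $g^{\mathrm{hit}}$.}
By \eqref{eq:example_fisher}, $E_1=(1+b)/(1-ab)$ and $E_2=(1+a)/(1-ab)$.
Since $db/dx_2=\sqrt{b(1-b)}$,
\begin{align*}
\frac{\partial_{x_2}E_1}{W}=\frac{\sqrt{b(1-b)}}{1-ab}\sqrt{\frac{1+a}{1+b}}.
\end{align*}
At $a=b=1/2$ this function equals $2/3$, its logarithmic derivative in $b$ is $1/3$, and $db/dx_2=1/2$.
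Its $x_2$-derivative is therefore $1/9$.
The other term in the bracket is the same by symmetry, and $W=2$.
Hence $K=-1/18$.

\paragraph{The metric $g^z$.}
Take $\omega_1=\bm z(1)/\sqrt{1-a}$ and $\omega_2=\bm z(2)/\sqrt{1-b}$ from \eqref{eq:example_z}, and set
\begin{align*}
f\coloneqq\frac{a}{(1-ab)\sqrt{1-a}},\qquad
\lambda\coloneqq\frac{\sqrt{1-b}}{b},\qquad
c\coloneqq\frac{1-a}{a(1-ab)}+\frac1{2(1-a)}.
\end{align*}
Then $\omega_1=f\,(b\,da+db)$, $\Omega=-(f/\lambda)\,da\wedge db$ and $d\omega_1=fc\,da\wedge db$.
So $\alpha_1=-\lambda c$, and
\begin{align*}
d(\alpha_1\omega_1)=\lambda^2\bigl(c^2+\partial_ac-b\,\partial_bc-bc\,\partial_b\ln\lambda\bigr)\Omega.
\end{align*}
At $a=b=1/2$,
\begin{align*}
\lambda^2=2,\qquad c=\tfrac73,\qquad \partial_ac=-\tfrac{22}9,\qquad \partial_bc=\tfrac89,\qquad \partial_b\ln\lambda=-3,
\end{align*}
which gives $d(\alpha_1\omega_1)=\tfrac{109}9\Omega$.
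Exchanging $a$ and $b$ sends $\Omega$ to $-\Omega$ and $\alpha_1\omega_1$ to $-\alpha_2\omega_2$, so $d(\alpha_2\omega_2)=\tfrac{109}9\Omega$ at the same point.
By \eqref{eq:structure}, $K=-218/9$.

\end{document}
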